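# Prékopa's Convexity Theorem for the Reduced Distribution Function Holds in Dimension Two and Fails in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced cumulative distribution function (rCDF) of Grechuk, Zabarankin, Mafusalov and Uryasev is a Schur-concave lower bound of the multivariate CDF. By Prékopa's theorem, the CDF of a log-concave random vector has convex upper level sets. This work shows that rCDF inherits this property for all log-concave vectors in $\mathbb R^n$ if and only if $n\le2$. For each level in $(0,1)$, convexity fails for some log-concave vector in $\mathbb R^3$, and one explicit vector in $\mathbb R^4$ fails at all such levels. In every dimension, convexity does hold for Gaussian vectors with positive variances at levels at least $1/2$, and for independent log-concave components at levels above $0.94$. In the convex cases, with additive noise that has a density, alternating maximization of rCDF can stall only at a global optimum.

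**Keywords** Reduced CDF · Conditional value-at-risk · Joint chance constraint · Log-concavity · Busemann's theorem

## 1 Introduction

Many reliability requirements ask that a vector $x$ of capacities cover a random vector $X$ of loads with probability at least $\gamma$. For example, a set of reservoirs should meet all regional demands at once. The requirement is $F(x)\ge\gamma$, where $F(x)=\mathbb P[X\le x]$. Prékopa [11] proved that if $X$ is *log-concave*, i.e., has a log-concave density, then $F$ is log-concave. The admissible capacities then form a convex set, whatever the number of loads and the dependence among them.

The CDF ignores the size of a shortfall, and its sample version leads to mixed-integer programs. Grechuk et al. [8] proposed replacing it by the *reduced CDF (rCDF)*

$$\underline F(x)=\sup_{a\in\mathbb R^n_+}\mathbb E\big[\min\{1,\ a_1(x_1-X_1),\dots,a_n(x_n-X_n)\}\big]\le F(x).\tag{1}$$

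The expectation in (1) is concave in $x$ and in $a$ separately, but not jointly. Indeed, rCDF is not quasi-concave as a function of $X$, even for $n=2$ [8, 10]. For this reason, it is optimized in [8] by an alternating method that seeks local extrema.

This work asks whether the model in which the CDF constraint is convex also makes the rCDF constraint convex:

> If $X$ is log-concave, is the level set $\mathcal C_\gamma=\{x\in\mathbb R^n\mid\underline F(x)\ge\gamma\}$ convex?

For $n=1$ it is, by monotonicity. We prove the following.

- For $n=2$, all level sets are convex. It suffices that $X$ be integrable and $F^{-1/2}$ be convex (Proposition 2.2).
- For $n=3$ and each $\gamma\in(0,1)$, some log-concave vector has a nonconvex $\mathcal C_\gamma$. For $n\ge4$, a single log-concave vector has nonconvex $\mathcal C_\gamma$ for all $\gamma\in(0,1)$ (Proposition 2.3).
- For every $n$, the set $\mathcal C_\gamma$ is convex if $X$ is Gaussian with positive variances and $\gamma\ge1/2$ (Proposition 2.4). It is also convex if $X$ has independent log-concave components and $\gamma>0.94$ (Proposition 2.5).

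The question also concerns a standard approximation of joint chance constraints. The inequality $\underline F(x)>\gamma$ holds exactly when the conditional value-at-risk (CVaR) of $\max_i a_i(X_i-x_i)$ at level $\gamma$ is negative for some $a>0$. This scaled CVaR approximation goes back to Chen et al. [4] and was developed by Zymler et al. [15]. Choosing the scaling together with the decision is a nonconvex problem in these variables; see also [5]. The results above concern whether the *union* of the approximations over all scalings is nevertheless convex.

The closest convexity theorem known to us is that of Shen and Jiang [13] for Wasserstein chance constraints with a log-concave reference distribution. They also integrate $[F-\gamma]^+$ along a ray, but the direction of the ray is fixed by the norm. Here the direction is optimized, and this is the source of the dependence on dimension. Optimized Bonferroni approximations are studied in [14], and convexity of ordinary chance constraints at high levels in [9].

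The rest of the paper has two sections and two appendices. Section 2 studies the level sets of rCDF. Section 3 applies the results to optimization problems. Appendices A and B prove Propositions 2.3 and 2.5.

## 2 The level sets of multivariate rCDF

Throughout, $X$ is integrable, vector inequalities are componentwise, $[t]^+=\max\{0,t\}$, and $\mathbf 1=(1,\dots,1)$. For points $x^0,x^1$ and $\lambda\in[0,1]$, we write $x^\lambda=(1-\lambda)x^0+\lambda x^1$. For $v>0$, let

$$N_{x,v}=\min_i\frac{x_i-X_i}{v_i},\qquad G(x,v)=\mathbb E[\min\{1,N_{x,v}\}].$$

A vector $a$ with a zero component gives a nonpositive value in (1). Also, $\mathbb P[N_{x,v}\ge-s]=F(x+sv)$. Hence

$$\underline F(x)=\Big[\sup_{v>0}G(x,v)\Big]^+,\qquad G(x,v)=1-\int_{-1}^\infty\big(1-F(x+sv)\big)\,ds.\tag{2}$$

Thus rCDF optimizes an integral of the CDF over rays through $x$. The function $G$ is nondecreasing and concave in $x$, and it is concave in $1/v=(1/v_1,\dots,1/v_n)$. Consequently, $\underline F$ is nondecreasing and lower semicontinuous. By dominated convergence, $\underline F(t\mathbf 1)\ge G(t\mathbf 1,t\mathbf 1/2)\to1$ as $t\to\infty$. We call $v$ *optimal* for $x$ if $G(x,v)=\underline F(x)$.

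**Proposition 2.1** *Let $\mathbb P[X_i>x_i]>0$ for all $i$. Then $\underline F$ is continuous at $x$. If also $\underline F(x)>0$, then an optimal $v$ exists, and $\underline F(x+t\mathbf 1)>\underline F(x)$ for $t>0$. If, in addition, $F$ is continuous, then $F(x-v)=\underline F(x)$ for every optimal $v$.*

**Proof** The expectation in (1) is at most $1-a_i\mathbb E[X_i-x_i]^+$. So $a$ can be restricted to a compact set, locally uniformly in $x$. This gives continuity and attainment. Since $\mathbb P[N_{x,v}<1]>0$, we have $G(x+t\mathbf 1,v)>G(x,v)$. Finally,

$$G(x,cv)=1-\frac1c\int_{-c}^\infty\big(1-F(x+sv)\big)\,ds.$$

The derivative at $c=1$ is $F(x-v)-G(x,v)$, and it vanishes for optimal $v$. $\square$

The planar case rests on Busemann's theorem [3], in the functional form due to Ball [1] and Bobkov [2]; see [6, Theorem 3.1] with $p=1$:

**(B)** If $f:\mathbb R^n\to[0,\infty)$ and $f^{-1/2}:\mathbb R^n\to(0,\infty]$ is convex, then $v\mapsto\big(\int_0^\infty f(rv)\,dr\big)^{-1}$ is convex.

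**Proposition 2.2** *Let $n=2$, and let $F^{-1/2}:\mathbb R^2\to(0,\infty]$ be convex, as it is whenever $F$ is log-concave. Then $\underline F$ is quasi-concave.*

**Proof** It suffices to show that $\{\underline F>\gamma\}$ is convex for each $\gamma\in(0,1)$. For an integrable random variable $N$ with quantile function $q_N$, let

$$\Gamma(N)=\sup_{c\in\mathbb R}\big(\mathbb E[\min\{c,N\}]-\gamma c\big)=\int_0^{1-\gamma}q_N(u)\,du.\tag{3}$$

The equality is the CVaR formula [12] for the lower tail. The functional $\Gamma$ is monotone, concave and positively homogeneous, and $\Gamma(N+k)=\Gamma(N)+(1-\gamma)k$ for constants $k$.

For $N=N_{x,v}$, the expression under the supremum is nonpositive if $c\le0$, and it equals $c\,(G(x,cv)-\gamma)$ if $c>0$. Therefore, $\underline F(x)>\gamma$ if and only if $\Gamma(N_{x,v})>0$ for some $v>0$. We then say that $v$ *certifies* $x$. Positive multiples of a certificate are certificates.

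Let $v^0$ and $v^1$ certify $x^0$ and $x^1$. If they are parallel, we may take $v^0=v^1$, and this vector certifies $x^\lambda$ by concavity. Otherwise, the lines $x^j+\mathbb Rv^j$ meet at a point $o$, so that $x^j=o+\tau_jv^j$. There are three cases.

*Case 1: $\tau_0\tau_1\le0$.* One of the points $x^0,x^1$ dominates the other, and $\underline F(x^\lambda)>\gamma$ by monotonicity.

*Case 2: $\tau_0,\tau_1>0$.* Rescale the certificates so that $x^j=o+v^j$. The variable $N_{o+v,v}=1+N_{o,v}$ is concave in $1/v$. Hence the vector $\hat v$ defined by $1/\hat v=(1-\lambda)/v^0+\lambda/v^1$ certifies $o+\hat v$. A harmonic mean does not exceed the arithmetic mean, so $o+\hat v\le x^\lambda$ and $\underline F(x^\lambda)>\gamma$.

*Case 3: $\tau_0,\tau_1<0$.* Rescale so that $x^j=o-v^j$. Since $N_{o-v,v}=N_{o,v}-1$, a vector $v$ certifies $o-v$ if and only if $\Gamma(N_{o,v})>1-\gamma$.

Split the quantile in (3) into its positive and negative parts. For $N=N_{o,v}$, the positive part contributes

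$$B(v)=\int_0^\infty[F(o-rv)-\gamma]^+\,dr<\infty.$$

Since $B(v^0)>0$, we have $F(o)>\gamma$ and $B(v)>0$ for all $v>0$. Then $\mathbb P[N_{o,v}<0]=1-F(o)<1-\gamma$, so the integral in (3) contains the whole negative part of $N_{o,v}$. The expectation of that part is

$$C(v)=\mathbb E\Big[\max_i\frac{[X_i-o_i]^+}{v_i}\Big].$$

Thus $\Gamma(N_{o,v})=B(v)-C(v)$, and $v$ certifies $o-v$ if and only if

$$\frac1{B(v)}<\frac1{1-\gamma+C(v)}.\tag{4}$$

The left side of (4) is convex by (B). Indeed, $([F-\gamma]^+)^{-1/2}=\psi(F^{-1/2})$, where $\psi(u)=u(1-\gamma u^2)^{-1/2}$ for $0<u<\gamma^{-1/2}$ and $\psi(u)=\infty$ for $u\ge\gamma^{-1/2}$. This $\psi$ is convex and nondecreasing.

The right side of (4) is concave. Indeed, $(v,t)\mapsto(1-\gamma)/t+C(v)$ is positive, convex and homogeneous of degree $-1$ on the open positive orthant. Its reciprocal is positive, quasi-concave and homogeneous of degree $1$, hence concave. Now set $t=1$.

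Therefore (4) holds at $v^\lambda$, and $v^\lambda$ certifies $x^\lambda$. $\square$

**Remark** The proof uses $n=2$ only to ensure that two lines are parallel or intersect. In any dimension, under the same assumption on $F$, it gives $\underline F(x^\lambda)>\gamma$ whenever the two certifying lines are coplanar. A counterexample must therefore use skew lines.

Let $\eta=1/100$, and let $m\ge\mathbf 1$ satisfy $\eta\,m_1\cdots m_n<1$. Let $Y$ have the density

$$\frac{e^{-\mathbf 1^\top y}-\eta\,m_1\cdots m_n\,e^{-m^\top y}}{1-\eta},\qquad y\in\mathbb R^n_+.\tag{5}$$

This density is log-concave, because $t\mapsto\log(1-ce^{-t})$ is concave on $[0,\infty)$ for $0<c<1$.

**Proposition 2.3** *Let $X=-Y$, where $Y$ has the density (5).*

*(a) For every $\gamma\in(0,1)$, there is $\delta\in(0,1)$ such that $\mathcal C_\gamma$ is not convex for $n=3$ and $m=(2-\delta,2,2+\delta)$.*

*(b) For $n=4$ and $m=(2,3,4,1)$, the set $\mathcal C_\gamma$ is nonconvex for every $\gamma\in(0,1)$.*

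*Appending independent uniform components gives log-concave examples with the same properties in all higher dimensions.*

**Proof** See Appendix A.

By (b), even for a fixed log-concave distribution, raising the required reliability need not restore convexity. For two common classes of distributions it does, with thresholds that do not depend on $n$.

**Proposition 2.4** *Let $X$ be a Gaussian vector in $\mathbb R^n$ whose components have positive variances. Then $\mathcal C_{1/2}$ is convex, and $\underline F$ is concave on it.*

**Proof** Let $\Phi$ be the standard normal CDF. Ehrhard's inequality [7] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $\Phi^{-1}\circ F$ is concave. Since $\Phi$ is increasing and concave on $[0,\infty)$, the set $\{F\ge1/2\}$ is convex and $F$ is concave on it. By (2), $G$ is jointly concave on the convex set

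$$\mathcal D=\{(x,v)\mid v>0,\ F(x-v)\ge1/2\}.$$

Let $v^j$ be optimal for $x^j\in\mathcal C_{1/2}$. By Proposition 2.1, $(x^j,v^j)\in\mathcal D$. Therefore

$$\underline F(x^\lambda)\ge G(x^\lambda,v^\lambda)\ge(1-\lambda)\underline F(x^0)+\lambda\underline F(x^1).\qquad\square$$

**Proposition 2.5** *Let $X_1,\dots,X_n$ be independent and log-concave. Then $\{\underline F>\gamma\}$ is convex for every $\gamma\in[0.94,1)$. Consequently, $\mathcal C_\gamma$ is convex for every $\gamma>0.94$.*

**Proof** See Appendix B.

**Remark** We do not know whether the thresholds $1/2$ and $0.94$ can be removed, or whether a single three-dimensional log-concave vector can fail at all levels.

## 3 Reduced CDF in optimization problems

Let $W$ be a convex set, let $h_1,\dots,h_n$ be convex functions on $W$, and fix $\bar x\in\mathbb R^n$. We consider the problems of [8, Sect. 3] with additive noise, i.e., with the loss vector $X+h(w)$. Its rCDF at $\bar x$ is $\underline F(x(w))$, where $x(w)=\bar x-h(w)$.

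### 3.1 rCDF in constraints

Since $\underline F$ is nondecreasing, the feasible set $\{w\in W\mid\underline F(x(w))\ge\gamma\}$ is convex whenever $\mathcal C_\gamma$ is. This covers the cases of Propositions 2.2, 2.4 and 2.5. In the Gaussian case with $\gamma\ge1/2$, the constraint has the explicit convex formulation

$$x\le x(w),\qquad(x,v)\in\mathcal D,\qquad G(x,v)\ge\gamma$$

in the variables $(w,x,v)$. On the other hand, Proposition 2.3 with $h(w)=-w$ gives nonconvex feasible sets for three linear inequalities with log-concave right-hand sides.

### 3.2 rCDF in objective

Algorithm 1 of [8] maximizes $\underline F(x(w))$ by alternating between the decision and the scaling. Call $(w^*,v^*)$ a *partial optimum* if $v^*$ is optimal for $x(w^*)$ and $w^*$ maximizes $G(x(\cdot),v^*)$ over $W$. A pair with positive value that neither step of the algorithm improves is a partial optimum.

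**Proposition 3.1** *Let $X$ have a density, and let $(w^*,v^*)$ be a partial optimum with value $\gamma=\underline F(x(w^*))\in(0,1)$. If $\{\underline F>\gamma\}$ is convex, then $w^*$ is a global maximizer of $\underline F(x(w))$ over $W$. In particular, this holds if $X$ is log-concave and $n=2$, if $X$ is Gaussian and $\gamma\ge1/2$, or if $X$ has independent log-concave components and $\gamma\ge0.94$.*

**Proof** The point $x^*=x(w^*)$ maximizes $G(\cdot,v^*)$ over the convex set $\mathcal X=\{x\mid x\le x(w)\text{ for some }w\in W\}$. Ties in the minimum defining $G$ have probability zero, so $G(\cdot,v^*)$ is differentiable. Its gradient $g$ at $x^*$ is nonzero, since $g^\top v^*=\mathbb P[N_{x^*,v^*}<1]>0$. By optimality, $g^\top(x-x^*)\le0$ on $\mathcal X$.

The set $\mathcal O=\{\underline F>\gamma\}$ is nonempty, open and convex, and it does not contain $x^*$. So there is $\xi$ with $\xi^\top(x-x^*)>0$ on $\mathcal O$. If $g^\top d>0$, then $x^*+td\in\mathcal O$ for small $t>0$, and therefore $\xi^\top d>0$. Hence $\xi$ is a positive multiple of $g$, and $\mathcal O\cap\mathcal X=\emptyset$. $\square$

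**Remark** Log-concavity alone is not enough for this conclusion. In the examples of Proposition 2.3, Appendix A constructs a line $w\mapsto x^w$ and a vector $v$ optimal for $x^0$. The concave function $w\mapsto G(x^w,v)$ has zero derivative at $w=0$, while $\underline F(x^w)>\underline F(x^0)$ for small $w\ne0$. On a short interval $W$ around $0$, the pair $(0,v)$ is thus a partial optimum, although $w=0$ is the strict *minimizer* of rCDF.

## Appendix

### A. Proof of Proposition 2.3

For $y\ge0$, the density (5) gives

$$S(y)=\mathbb P[Y\ge y]=\frac{e^{-\mathbf 1^\top y}-\eta\,e^{-m^\top y}}{1-\eta},$$

and $F(x)=S([-x]^+)$. Proposition 2.1 applies at all points $x<0$.

**Step 1: the optimal ray.** Fix $\gamma\in(0,1)$. Taking $v=\sqrt\tau\,\mathbf 1$ in (2) gives the first of the bounds

$$S\big((\tau+\sqrt\tau)\mathbf 1\big)-\sqrt\tau\le\underline F(-\tau\mathbf 1)\le S(\tau\mathbf 1),\qquad\tau>0.\tag{6}$$

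By continuity, $\underline F(x)=\gamma$ at some point $x=-\tau\mathbf 1$. Let $v$ be optimal for $x$, and define

$$\sigma_i=\tau/v_i,\qquad z_i(s)=v_i[\sigma_i-s]^+,\qquad P(s)=e^{-\mathbf 1^\top z(s)},\qquad Q(s)=e^{-m^\top z(s)}.$$

Then $F(x+sv)=S(z(s))$, the function $P$ is nondecreasing, and $0<Q\le P\le1$.

We will need the bound

$$P(0)\ge(1-\eta)F(x)\ge0.99/e.\tag{7}$$

The first inequality follows from the formula for $S$. For the second, put $N=N_{x,v}$ and $\psi(r)=\mathbb P[N\ge r]=F(x-rv)$. The function $\psi$ is continuous, nonincreasing and log-concave. Also, $\psi(N)$ is uniform on $(0,1)$, and $\mathbb E[N]\ge\gamma>0$. Jensen's inequality gives $\log\psi(0)\ge\log\psi(\mathbb E[N])\ge\mathbb E[\log\psi(N)]=-1$.

Let $\mathcal P(t)=\int_{-1}^t sP(s)\,ds$ and $\mathcal Q(t)=\int_{-1}^t sQ(s)\,ds$. By (2), the condition $\partial G/\partial v_i=0$ reads

$$\mathcal P(\sigma_i)=\eta\,m_i\,\mathcal Q(\sigma_i).\tag{8}$$

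Suppose that $m_i>1$. The function $g=P-\eta m_iQ$ is positive. The ratio $Q/P$ is strictly increasing on $[-1,\sigma_i]$, and hence so is $\rho=Q/g$. Since $\int_{-1}^{\sigma_i}sg(s)\,ds=0$ by (8),

$$\mathcal Q(\sigma_i)=\int_{-1}^{\sigma_i}s\,g(s)\,\big(\rho(s)-\rho(0)\big)\,ds>0.\tag{9}$$

By (8) and (9), distinct values $m_i>1$ give distinct values $\sigma_i$.

**Step 2: a test for nonconvexity.** For $\beta\in\mathbb R^n$ and small $\epsilon$, put

$$\phi_i(s)=\beta_i[\sigma_i-s]^+,\qquad x_i^\epsilon=x_i-\epsilon\beta_i\sigma_i,\qquad v^\epsilon=v+\epsilon\beta.$$

This perturbation leaves every $\sigma_i$ unchanged, so $F(x^\epsilon+sv^\epsilon)=S(z(s)+\epsilon\phi(s))$. Therefore $G(x^\epsilon,v^\epsilon)$ is smooth in $\epsilon$. Its first derivative at $0$ is linear in $\beta$, and its second derivative is $H[\beta]/(1-\eta)$, where

$$H[\beta]=\int_{-1}^\infty\Big(P\,(\mathbf 1^\top\phi)^2-\eta\,Q\,(m^\top\phi)^2\Big)\,ds.$$

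Suppose that the quadratic form $H$ is positive definite on a two-dimensional subspace. Choose $\beta\ne0$ in that subspace for which the first derivative vanishes. Then $\underline F(x^{\pm\epsilon})\ge G(x^{\pm\epsilon},v^{\pm\epsilon})>\gamma$ for small $\epsilon>0$. By Proposition 2.1, for small $t>0$ both points $x^{\pm\epsilon}-t\mathbf 1$ belong to $\mathcal C_\gamma$, while their midpoint $x-t\mathbf 1$ does not. It remains to find such a subspace.

**Step 3: part (b).** Put $k=m-\mathbf 1=(1,2,3,0)$. The function $\mathcal P-\eta\mathcal Q$ is strictly increasing on $(0,\infty)$. By (8) and (9), it vanishes at $\sigma_4$ and is positive at the three distinct points $\sigma_1,\sigma_2,\sigma_3$. Relabel the first three coordinates so that $\sigma_4<\sigma_1<\sigma_2<\sigma_3$.

Consider the two-dimensional subspace given by

$$\sum_ik_i\beta_i=\sum_ik_i\beta_i\sigma_i=0.$$

For $\beta$ in this subspace, let $R=\mathbf 1^\top\phi$, $T=k^\top\phi$, $c=\beta_3(\sigma_3-\sigma_2)$ and $\Delta=\sigma_3-\sigma_1$. The function $T$ vanishes outside $(\sigma_1,\sigma_3)$. Both $R$ and $T$ are affine on $[\sigma_1,\sigma_2]$ and on $[\sigma_2,\sigma_3]$, with $R(\sigma_2)=c$ and $T(\sigma_2)=k_3c$. An affine function with the value $c$ at an endpoint of an interval has mean square at least $c^2/4$ on that interval. Since $k_3\le3$,

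$$\int T^2\,ds\le3c^2\Delta,\qquad\int_{\sigma_1}^{\sigma_3}R^2\,ds\ge\frac{c^2\Delta}4.$$

Now use $m^\top\phi=R+T$, the inequality $Q\le P\le1$, and (7):

$$H[\beta]\ge(1-2\eta)\int PR^2\,ds-2\eta\int T^2\,ds\ge\Big(\frac{0.98\cdot0.99}{4e}-0.06\Big)c^2\Delta\ge0.02\,c^2\Delta.$$

If $c=0$, then $\beta_1=\beta_2=\beta_3=0$ and $T=0$, and the first inequality gives $H[\beta]>0$ unless $\beta_4=0$. Thus $H$ is positive definite on the subspace, for every $\gamma$.

**Step 4: part (a).** Keep $\gamma$ fixed and let $\delta\downarrow0$. By (6), $\tau$ stays in a compact subset of $(0,\infty)$. By the first estimate in the proof of Proposition 2.1, $a=1/v$ stays bounded. Pass to a sequence along which $\tau$ and $a$ converge. The expectation in (1) is jointly continuous in $(\delta,\tau,a)$ and equals $\gamma>0$ along this sequence. So the limit of $a$ has positive components.

The functions $P$ and $Q$ are therefore uniformly Lipschitz and converge uniformly. In the limit, (8) says that every $\sigma_i$ is a positive zero of $\mathcal P-2\eta\mathcal Q$. This function is strictly increasing on $(0,\infty)$. Hence all $\sigma_i$ converge to one number $\sigma>0$, and

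$$\Delta=\max_i\sigma_i-\min_i\sigma_i\to0.$$

The argument for (9) also applies in the limit and gives $\mathcal Q(\sigma)>0$. Thus, on a fixed neighborhood of $\sigma$, the function

$$\ell=\frac{\mathcal P}{\eta\,\mathcal Q}-2$$

has a derivative that is bounded and Lipschitz, uniformly for small $\delta$ in the sequence. By (8), $\ell(\sigma_i)=m_i-2$. In particular, $\ell(\sigma_2)=0$.

Take $\beta_i=\prod_{j\ne i}(\sigma_i-\sigma_j)^{-1}$, the weights of the second divided difference at $\sigma_1,\sigma_2,\sigma_3$. Write $g_s(t)=[t-s]^+$. Then $R(s)=\mathbf 1^\top\phi(s)=g_s[\sigma_1,\sigma_2,\sigma_3]$ is a nonnegative tent function with base $\Delta$ and height $1/\Delta$. So

$$\int R\,ds=\frac12,\qquad\int R^2\,ds=\frac1{3\Delta}.$$

Also, $m^\top\phi=2R+D$, where $D(s)$ is the second divided difference of the product $\ell g_s$. Leibniz's rule and $\ell(\sigma_2)=0$ give

$$D(s)=\ell[\sigma_2,\sigma_1]\;g_s[\sigma_1,\sigma_3]+\ell[\sigma_2,\sigma_1,\sigma_3]\;g_s(\sigma_3).$$

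Hence $D$ is uniformly bounded on $[-1,\infty)$, and it vanishes for $s\ge\max_i\sigma_i$.

Let $e_2=(0,1,0)$, and let $H(\cdot,\cdot)$ be the bilinear form of $H$. We obtain

$$\begin{aligned}
H[\beta]&=\int(P-4\eta Q)R^2\,ds-\eta\int Q\,(4RD+D^2)\,ds\ \ge\ \frac{0.96\,P(0)}{3\Delta}-O(1),\\
H[e_2]&=\int(P-4\eta Q)\,([\sigma_2-s]^+)^2\,ds\ \ge\ \frac{0.96\,P(0)\,\sigma_2^3}{3},\\
H(\beta,e_2)&=\int\big(PR-2\eta Q(2R+D)\big)[\sigma_2-s]^+\,ds\ =\ O(1).
\end{aligned}$$

By (7), $H[\beta]\to\infty$, while $H[e_2]$ stays bounded away from zero. So $H$ is positive definite on the span of $\beta$ and $e_2$ for all small $\delta$ in the sequence.

**Step 5: higher dimensions.** Append independent components that are uniform on $[-1,0]$, and set the corresponding $x_i$ equal to $1$. With $a_i=1$, the new terms in (1) are at least $1$. Hence this slice of the new rCDF is the old rCDF, and the level sets remain nonconvex. $\square$

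### B. Proof of Proposition 2.5

**Step 1: smoothing.** Let $Z$ be a standard normal vector independent of $X$. By Jensen's inequality, the rCDF of $X+\epsilon Z$ is at most that of $X$. It converges pointwise to that of $X$ as $\epsilon\to0$, since each expectation in (1) converges. It therefore suffices to prove the proposition for $X+\epsilon Z$, whose components are again independent and log-concave.

We may thus assume that each marginal CDF $F_i$ is smooth and log-concave with a positive density, and that $\log F_i$ and its first two derivatives decay exponentially at $+\infty$. Then $G$ is twice continuously differentiable, and Proposition 2.1 applies everywhere.

Let $\underline F(x)=\gamma\in[0.94,1)$, and let $v$ be optimal for $x$. Steps 2–4 show that

$$\nabla^2G(x,v)\ \text{ is negative definite on the kernel of }\ \nabla G(x,v),\tag{10}$$

where the derivatives are taken in all $2n$ variables. Integrals and norms below are over $[-1,\infty)$ unless limits are shown.

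**Step 2: the second variation.** Put

$$\mu(s)=F(x+sv),\qquad L_i(s)=-\log F_i(x_i+sv_i),\qquad\nu_i=L_i''\ge0,\qquad r_i(s)=-L_i'(s)=\int_s^\infty\nu_i(t)\,dt.$$

By (2) and Proposition 2.1, $\mu$ increases from $\gamma$ to $1$, and $\int(1-\mu)\,ds=1-\gamma$. Let $\ell=\log(1/\gamma)\le0.062$. Convexity of $-\log$ gives $-\log\mu\le\ell(1-\mu)/(1-\gamma)$. Therefore

$$\sum_i\int(t+1)\nu_i\,dt=\sum_iL_i(-1)=\ell,\qquad\sum_i\int(t+1)^2\nu_i\,dt=-2\int\log\mu\,ds\le2\ell.\tag{11}$$

Perturb $x_i$ by $\epsilon v_i\theta_i$ and $v_i$ by $\epsilon v_i\beta_i$, where $(\theta,\beta)\ne0$. Write

$$\phi_i(s)=\theta_i+s\beta_i,\qquad u=\sum_ir_i\phi_i,\qquad\mathcal E=\sum_i\int\phi_i^2\,\nu_i\,dt.$$

Each $\nu_i$ is continuous and not identically zero, so $\mathcal E>0$. The perturbed value of $\mu(s)$ is $\exp\big(-\sum_iL_i(s+\epsilon\phi_i(s))\big)$. Hence the derivatives of $G$ at $\epsilon=0$ are

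$$G'=\int\mu u\,ds,\qquad G''=\int\mu u^2\,ds-\sum_i\int\mu\,\phi_i^2\,\nu_i\,ds\le\|u\|_2^2-\gamma\mathcal E.\tag{12}$$

Optimality of $v$ gives $\int s\,\mu r_i\,ds=0$ for each $i$. By Fubini's theorem,

$$\int A(t)\,\nu_i(t)\,dt=0,\qquad\text{where }A(t)=\int_{-1}^ts\,\mu(s)\,ds.\tag{13}$$

**Step 3: a bound on the slopes $\beta_i$.** Let $b$ be the unique positive zero of $A$. Then $b\ge\sqrt\gamma$, because

$$\frac{b^2}2\ge\int_0^bs\mu\,ds=\int_{-1}^0|s|\mu\,ds\ge\frac\gamma2.$$

For $t>-1$ with $t\ne b$, define

$$k_t(s)=[t-s]^+-\frac{t+1}{b+1}\,[b-s]^+.$$

This is a tent function of constant sign on $[-1,\max\{t,b\}]$, with integral $(t+1)(t-b)/2$. Its base has length at least $b+1$, so

$$\|k_t\|_\infty\le\frac2{b+1}\|k_t\|_1,\qquad\|k_t\|_2\le\vartheta\,\|k_t\|_1,\qquad\text{where }\vartheta=\sqrt{\frac4{3(b+1)}}\le0.83.$$

Taylor's formula and $A(-1)=A(b)=0$ give

$$A(t)=\int k_t\,A''\,ds=\int k_t\,(\mu+s\mu')\,ds.\tag{14}$$

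Integration by parts shows that $\int s\mu'\,ds=0$. Hence the positive and negative parts of $s\mu'$ have the same integral, which is at most $\int_{-1}^0\mu'\,ds\le1-\gamma$. It follows that

$$\Big|\int k_t\,s\mu'\,ds\Big|\le\frac{2(1-\gamma)}{b+1}\|k_t\|_1\le2(1-\sqrt\gamma)\,\|k_t\|_1\le0.061\,\|k_t\|_1.\tag{15}$$

By (14) and (15), $A(t)=\tfrac12(t+1)(t-b)\,\omega(t)$ with $0.879\le\omega\le1.061$.

Now (13) says that $b$ is the barycenter of the measure $(t+1)\,\omega\,\nu_i\,dt$. Since $\phi_i$ is affine, $\phi_i(b)$ is its average under this measure. Therefore

$$|\beta_i|\int|t-b|\,(t+1)\,\omega\,\nu_i\,dt=\int|\phi_i(t)-\phi_i(b)|\,(t+1)\,\omega\,\nu_i\,dt\le2\int|\phi_i|\,(t+1)\,\omega\,\nu_i\,dt.$$

Define

$$V_1=\sum_i\int|\phi_i|\,(t+1)\,\nu_i\,dt,\qquad V_2=\sum_i|\beta_i|\int\|k_t\|_1\,\nu_i(t)\,dt.$$

The preceding inequality and $1.061/0.879\le1.21$ give the first bound below. The Cauchy–Schwarz inequality and (11) give the second:

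$$V_2\le1.21\,V_1,\qquad V_1\le\sqrt{2\ell\mathcal E}.\tag{16}$$

**Step 4: proof of (10).** Since $\phi_i(s)=\phi_i(t)-\beta_i(t-s)$, we can write $u=u_1-u_2+cp$. Here $c$ is a constant and

$$u_1(s)=\sum_i\int_s^\infty\phi_i\,\nu_i\,dt,\qquad u_2(s)=\sum_i\beta_i\int k_t(s)\,\nu_i(t)\,dt,\qquad p(s)=[b-s]^+.$$

Minkowski's inequality, the Cauchy–Schwarz inequality and (11) give

$$\|u_1\|_2\le\sum_i\int|\phi_i|\sqrt{t+1}\;\nu_i\,dt\le\sqrt{\ell\mathcal E},\qquad\|u_2\|_2\le\vartheta V_2.$$

Also, $|\int\mu u_1\,ds|\le V_1$, and (13)–(15) give $|\int\mu u_2\,ds|\le0.061\,V_2$.

Suppose that $G'=\int\mu u\,ds=0$. Then $\gamma\,|c|\,\|p\|_1\le V_1+0.061\,V_2$. Since $\|p\|_2=\vartheta\|p\|_1$, the bounds (16) yield

$$\|u\|_2\le\sqrt{\ell\mathcal E}\,\Big(1+0.83\sqrt2\,\Big(1.21+\frac{1+0.061\cdot1.21}{0.94}\Big)\Big)\le3.8\sqrt{\ell\mathcal E}.$$

Thus $\|u\|_2^2\le3.8^2\cdot0.062\,\mathcal E\le0.9\,\mathcal E$. By (12), $G''\le-0.04\,\mathcal E<0$. This proves (10).

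**Step 5: convexity.** Since $\nabla_vG(x,v)=0$, (10) implies that $\nabla_v^2G(x,v)$ is negative definite. The implicit function theorem gives a continuously differentiable solution $v(x')$ of $\nabla_vG=0$ for $x'$ near $x$. It is optimal, because $G$ is concave in $1/v$. So $\underline F(x')=G(x',v(x'))$ is twice continuously differentiable near $x$.

Its first and second derivatives at $x$ in a direction $d$ equal those of $G$ in the direction $(d,v'(x)d)$. By (10), the restriction of $\underline F$ to a line cannot have a local minimum at $x$. This holds at every point where $\underline F\ge0.94$.

Finally, let $\gamma\in[0.94,1)$ and $\underline F(x^0),\underline F(x^1)>\gamma$. The function

$$M(t)=\min_{\lambda\in[0,1]}\underline F(x^\lambda+t\mathbf 1)$$

is continuous and tends to $1$ as $t\to\infty$. If $M(0)\le\gamma$, then $M(t)=\gamma$ for some $t\ge0$. At the endpoints of the shifted segment, $\underline F>\gamma$ by monotonicity. So the minimum is attained in the interior of the segment, which has just been excluded. Hence $M(0)>\gamma$, and $\{\underline F>\gamma\}$ is convex. For $\gamma>0.94$, the set $\mathcal C_\gamma$ is an intersection of such sets. $\square$

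## References

1. Ball, K.: Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. Studia Math. **88**, 69–84 (1988)
2. Bobkov, S.G.: Convex bodies and norms associated to convex measures. Probab. Theory Relat. Fields **147**, 303–332 (2010)
3. Busemann, H.: A theorem on convex bodies of the Brunn–Minkowski type. Proc. Natl. Acad. Sci. USA **35**, 27–31 (1949)
4. Chen, W., Sim, M., Sun, J., Teo, C.-P.: From CVaR to uncertainty set: implications in joint chance-constrained optimization. Oper. Res. **58**, 470–485 (2010)
5. Chen, Z., Kuhn, D., Wiesemann, W.: On approximations of data-driven chance constrained programs over Wasserstein balls. arXiv:2206.00231 (2022)
6. Cordero-Erausquin, D., Fradelizi, M., Paouris, G., Pivovarov, P.: Volume of the polar of random sets and shadow systems. arXiv:1311.3690 (2013)
7. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
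8. Grechuk, B., Zabarankin, M., Mafusalov, A., Uryasev, S.: Buffered and reduced multidimensional distribution functions and their application in optimization. Optim. Lett., published online 9 October 2023
9. Henrion, R., Strugarek, C.: Convexity of chance constraints with independent random variables. Comput. Optim. Appl. **41**, 263–276 (2008)
10. Pinelis, I.: On the convexity of certain set of random vectors. MathOverflow, https://mathoverflow.net/questions/415870/
11. Prékopa, A.: Logarithmic concave measures with application to stochastic programming. Acta Sci. Math. (Szeged) **32**, 301–316 (1971)
12. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)
13. Shen, H., Jiang, R.: Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486 (2021)
14. Xie, W., Ahmed, S., Jiang, R.: Optimized Bonferroni approximations of distributionally robust joint chance constraints. Math. Program. **191**, 79–112 (2022)
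15. Zymler, S., Kuhn, D., Rustem, B.: Distributionally robust joint chance constraints with second-order moment information. Math. Program. **137**, 167–198 (2013)
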